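# MULTIPLIER RULES FOR PROBLEMS WITH NON-LIPSCHITZIAN SET-VALUED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn–Tucker conditions with separate coderivatives of the data are proved for weak Pareto solutions in arbitrary Banach spaces. With approximate coderivatives, the objective has to be pseudo-Lipschitzian only along a cone $C$, possibly $\{0\}$, whose directions restore feasibility for certain perturbations of the constraints, and to satisfy a growth bound along one associated sequence. With convex coderivatives and metrically regular constraints, a first-order continuity at the solution replaces both Lipschitz assumptions. If the feasible set $\Omega$ is closed and convex, the rule holds for all closed, inner calm objectives that are pseudo-Lipschitzian along $C$ exactly when it holds for linear objectives and $\Omega-C$ has an interior point.

*Mathematics Subject Classification.* 49J52, 49J53, 90C29, 90C46.

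*Key words and phrases.* Lagrange multipliers, set-valued mappings, coderivatives, non-Lipschitzian objectives, inner calmness, metric regularity.

**Introduction.** H.W. Corley [5] used a tangent derivative of the pair $(F,G)$ to obtain necessary conditions for the problem

$$(P)\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S \text{ and } G(x)\cap D\ne\emptyset ,$$

where $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. B. El Abdouni and L. Thibault [8, Theorem 3.7] then separated the data. They work in Banach spaces, with $Y$ ordered by a convex set $K$ with nonempty interior. At a weak Pareto solution they find $y^*\neq0$, nonnegative on $K$, and $z^*\in N_A(D;\bar z)$ such that

$$0\in D_A^*F(\bar x,\bar y)(y^*)+D_A^*G(\bar x,\bar z)(z^*)+N_A(S;\bar x). \tag{0.1}$$

The index $A$ refers to Ioffe's approximate constructions. They assume that $F$ and $G$ are pseudo-Lipschitzian, together with a metric regularity condition which gives, for the feasible set $\Omega$,

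$$d(x;\Omega)\le\gamma\, d(z;G(x))\quad\text{for all }(x,z)\in S\times D\text{ near }(\bar x,\bar z). \tag{0.2}$$

Later results for non-Lipschitzian data are mainly of two kinds. Fuzzy rules, such as those of Zheng and Ng [22] and of Kruger and Mehlitz [13], involve normals at nearby points. Exact rules usually require a normal compactness assumption and a condition of the type

$$D^*F(\bar x,\bar y)(0)\cap(-N(\Omega;\bar x))=\{0\}; \tag{0.3}$$

see Rockafellar [17], Mordukhovich [15], and Bao and Mordukhovich [2]. Other sufficient conditions are calmness of the problem [4], refinements of (0.3) [9], and asymptotic regularity [13, 14]. Data which are partly differentiable and partly Lipschitzian are treated in [11, 21].

This paper extends [8, Theorem 3.7] in two ways, neither of which uses (0.3) or normal compactness, and proves a converse. The order is that of [8], and all graphs and constraint sets are closed.

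1. Theorem 3.2 keeps the conclusion (0.1). It requires regularity of the constraints only on a sequence of small balls of perturbations, which need not contain the origin. The mapping $F$ must be pseudo-Lipschitzian only in the directions used to restore feasibility, and must satisfy a growth bound along one sequence. For example, let $S=X$, let $D$ be convex and let $G$ be pseudo-Lipschitzian. Then (0.1) holds for *any* $F$ as soon as there are $(x_n,z_n)\to(\bar x,\bar z)$ in the graph of $G$ and $t_n\downarrow0$ with $z_n+t_n\mathbb B_Z\subset D$ and $d(\bar y;F(x_n))=O(t_n)$. Conditions (0.2), (0.3) and calmness of the problem may all fail here.

2. Theorem 3.8 keeps (0.2) and arbitrary $S$ and $D$. It replaces both Lipschitz assumptions by *tangential continuity*. For a single-valued mapping on a finite-dimensional space, this property follows from Hadamard directional differentiability at $\bar x$ alone. For the non-Lipschitzian data the rule uses a convex coderivative contained in Clarke's, and an example shows that $D_A^*$ cannot be used instead.

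3. Theorem 4.1 shows that, for closed convex feasible sets and inner calm objectives, the interiority condition obtained from Theorem 3.2 is also necessary.

The idea of obtaining multipliers from bounded subgradients of a value function at nearby parameters is due to Rockafellar [18]; see also Thibault [19]. It underlies Theorem 3.2. The majorants used for Theorem 3.8 are a variant of Pshenichnyi's upper convex approximations [16].

**1. Preliminaries.** The spaces $X,Y,Z$ are real Banach spaces, products carry the sum norm, and $\mathbb B$ denotes a closed unit ball. The graph of $F$ is $Gr\,F$, and $d(\cdot;\emptyset)=+\infty$. Throughout, $C$ is a closed convex cone in $X$.

We use the following properties of the approximate subdifferential of locally Lipschitz functions (Ioffe [10]).

- (A1) $\partial_Af(x)$ is bounded in norm by the local Lipschitz constant. The graph of $\partial_Af$ is closed for the product of the norm and weak-star topologies.
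- (A2) $0\in\partial_Af(x)$ whenever $\liminf_{t\downarrow0}t^{-1}[f(x+tu)-f(x)]\ge0$ for every $u$.
- (A3) $\partial_A(f+g)(x)\subset\partial_Af(x)+\partial_Ag(x)$. If $f(x,x')=g(x)$, then $\partial_Af(x,x')=\partial_Ag(x)\times\{0\}$.
- (A4) $\partial_Af$ is contained in Clarke's subdifferential, and is the usual subdifferential when $f$ is convex.

For $\bar q\in Q$, put $N_A(Q;\bar q):=\mathbb R_+\partial_Ad(\cdot;Q)(\bar q)$. The Clarke tangent cone $T_{Cl}(Q;\bar q)$ consists of the vectors $v$ such that

$$d(q_n+t_nv;Q)=o(t_n)$$

whenever $t_n\downarrow0$ and $q_n\to\bar q$ in $Q$. Requiring this only when $\|q_n-\bar q\|=O(t_n)$ defines a larger convex cone $T_B(Q;\bar q)$; compare Treiman [20]. We denote the negative polars of these cones by $N_{Cl}$ and $N_B$. Both $N_A$ and $N_B$ are contained in $N_{Cl}$.

Each normal cone $N$ defines a coderivative, whose base point we omit:

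$$x^*\in D^*F(y^*)\iff(x^*,-y^*)\in N(Gr\,F;(\bar x,\bar y)).$$

If $F$ is single-valued and Fréchet differentiable at $\bar x$, then $D_B^*F$ is the adjoint of its derivative.

Following Krastanov and Ribarska [12], a bounded set $A$ is a *uniform tangent set* to $Q$ at $\bar q$ if

$$\sup_{v\in A}t^{-1}d(q+tv;Q)\to0\quad\text{as } t\downarrow0 \text{ and } q\to\bar q \text{ in } Q.$$

Compact subsets of $T_{Cl}(Q;\bar q)$ have this property. So does $(Q-\bar q)\cap\mathbb B$ when $Q$ is convex.

**Definition 1.1.** Let $\bar y\in F(\bar x)$. At $(\bar x,\bar y)$, the mapping $F$ is

i) *$\ell$-pseudo-Lipschitzian along $C$* if $d(y;F(x+u))\le\ell\|u\|$ for all $(x,y)\in Gr\,F$ near $(\bar x,\bar y)$ and all small $u\in C$ (compare [6]);

ii) *inner calm* with constant $\ell$ if $d(\bar y;F(x))\le\ell\|x-\bar x\|$ for all $x$ near $\bar x$;

iii) *tangentially continuous* if for every $\varepsilon>0$ there is $k\ge1$ such that

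$$d(y;F(x'))\le k\|x-x'\|+\varepsilon\|(x,y)-(\bar x,\bar y)\| \tag{1.1}$$

for all $(x,y)\in Gr\,F$ near $(\bar x,\bar y)$ and all $x'$ near $\bar x$. The neighborhoods may depend on $\varepsilon$.

Property i) is void for $C=\{0\}$. For $C=X$ it is the usual pseudo-Lipschitz property, which is also (1.1) with $\varepsilon=0$. Taking $(x,y)=(\bar x,\bar y)$ shows that iii) implies ii). For $F=f+\mathbb R_+$ and $\bar y=f(\bar x)$, property ii) only says that $f(x)\le f(\bar x)+\ell\|x-\bar x\|$.

For an example of iii), let $f(\bar x+u)=f(\bar x)+h(u)+o(\|u\|)$, where $h$ is positively homogeneous and uniformly continuous on $\mathbb B_X$. For each $\varepsilon>0$ there is $k$ with $\|h(u)-h(u')\|\le k\|u-u'\|+\varepsilon$ on $\mathbb B_X$. By homogeneity,

$$\|h(u)-h(u')\|\le k\|u-u'\|+\varepsilon\max(\|u\|,\|u'\|)\quad\text{for all }u,u'.$$

Hence $f$ is tangentially continuous, and so is its sum with a pseudo-Lipschitzian set-valued mapping. If $\dim X<\infty$, this covers every $f$ that is Hadamard directionally differentiable at $\bar x$.

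**2. Regularity along a cone.** From now on $S$, $D$ and $Gr\,G$ are closed,

$$\Omega:=\{x\in S:G(x)\cap D\ne\emptyset\},\qquad \bar x\in\Omega,\qquad \bar z\in G(\bar x)\cap D.$$

Put $Q:=S\times Gr\,G\times D$. Write its points as $q=(s,x',z,z')$ and let $\bar q:=(\bar x,\bar x,\bar z,\bar z)$. Define the linear mapping

$$m(x,q):=(s-x,\;x'-x,\;z'-z).$$

Then $x\in\Omega$ if and only if $m(x,q)=0$ for some $q\in Q$. Thus the equations $m(x,q)=p$ describe perturbations of the constraints. Note that $\|m(x,q)\|\le2\|x\|+\|q\|$.

**Definition 2.1.** A *test sequence* is a sequence $(x_n,q_n,r_n)$ with $x_n\to\bar x$, $q_n\to\bar q$ in $Q$, and $0<r_n\to0$. The constraints are *$\gamma$-regular along $C$* on this sequence if there is a neighborhood $U$ of $(\bar x,\bar q)$ with the following property. For all large $n$ and all $(x,q)\in U\cap(X\times Q)$ satisfying

$$\|m(x,q)-m(x_n,q_n)\|\le r_n, \tag{2.1}$$

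there is $u\in C$ with $\|u\|\le\gamma r_n$ and $x+u\in\Omega$. We say *regular* when this holds for some $\gamma\geq 0$.

We give three sufficient conditions. The first covers the assumptions of [8].

**Proposition 2.2.** *If $G$ is pseudo-Lipschitzian at $(\bar x,\bar z)$ and (0.2) holds, then the constraints are regular along $X$ on $(\bar x,\bar q,1/n)$.*

*Proof.* Let $\lambda$ be a pseudo-Lipschitz constant of $G$. If $(x,q)$ is near $(\bar x,\bar q)$, $q\in Q$ and $\|m(x,q)\|\le1/n$, then

$$d(z';G(s))\le\|z'-z\|+\lambda\|s-x'\|\le(1+\lambda)/n.$$

Applying (0.2) at $(s,z')$ gives $d(x;\Omega)<(2+\gamma(1+\lambda))/n$. □

The second condition concerns constraints of inequality type. Recall that $D$ is *epi-Lipschitzian* at $\bar z$ if there are $h\in\mathbb B_Z$ and $\delta>0$ such that

$$z+t(h+\delta\mathbb B_Z)\subset D\quad\text{for all }z\in D\text{ near }\bar z\text{ and all small }t>0. \tag{2.2}$$

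Convex sets with nonempty interior are epi-Lipschitzian.

**Proposition 2.3.** *Let $G$ be pseudo-Lipschitzian at $(\bar x,\bar z)$ and let $D$ be epi-Lipschitzian at $\bar z$. Assume that*

i) *for some $\gamma$ and every $x$ near $\bar x$, there is $u\in C$ with $x+u\in S$ and $\|u\|\le\gamma d(x;S)$;*

ii) *there are $t_n\downarrow0$ and $(x_n,z_n)\to(\bar x,\bar z)$ with $x_n\in S$, $z_n\in G(x_n)$ and $z_n+t_n\mathbb B_Z\subset D$.*

*Then the constraints are regular along $C$ on a test sequence $(x_n,q_n,ct_n)$ with $c>0$. Assumption i) is automatic if $S=X$ or $C=X$.*

*Proof.* Take $h,\delta$ from (2.2) and a pseudo-Lipschitz constant $\lambda$ of $G$. Put

$$q_n:=(x_n,x_n,z_n,z_n-t_nh)\in Q,\qquad r_n:=\frac{\delta t_n}{2+\lambda(1+\gamma)}.$$

Let $n$ be large, and let $(x,q)\in X\times Q$ be near $(\bar x,\bar q)$ and satisfy (2.1). The vectors $s-x$, $x'-x$ and $z'+t_nh-z$ then have norm at most $r_n$. By i), there is $u\in C$ with $x+u\in S$ and $\|u\|\le\gamma r_n$. Since $z\in G(x')$,

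$$d(z'+t_nh;G(x+u))\le r_n+\lambda(1+\gamma)r_n<\delta t_n.$$

By (2.2) at $z'$, the set $G(x+u)$ meets $D$. Hence $x+u\in\Omega$. The last assertion holds with $\gamma=2$, since $S$ is closed. □

The third condition is tangential. For $p_0=0$ it is a transversality condition of the kind studied in [3]. For smooth data, the case $p_0\neq0$ is related to directional regularity [1]. The proof is a Lyusternik–Graves iteration.

**Proposition 2.4.** *Let $A$ be a uniform tangent set to $Q$ at $\bar q$, let $C_0\subset C$ be bounded, and let $p_0\in\operatorname{int}\operatorname{cl}m(C_0\times A)$. Assume that $x_n\to\bar x$, $q_n\to\bar q$ in $Q$, $t_n\downarrow0$ and*

$$t_n^{-1}m(x_n,q_n)\to-p_0.$$

*Then the constraints are regular along $C$ on $(x_n,q_n,ct_n)$ for some $c>0$.*

*Proof.* Choose $\rho>0$ with $p_0+2\rho\mathbb B\subset\operatorname{cl}m(C_0\times A)$, and let $R$ bound the norms in $C_0$ and in $A$. Choose $\eta>0$ such that $d(q+tv;Q)<t\rho/2$ whenever $q\in Q$, $\|q-\bar q\|\le\eta$, $0<t\le\eta$ and $v\in A$.

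Suppose that $q$ and $t$ satisfy these restrictions and that

$$\|m(x,q)+tp_0\|\le\rho t. \tag{2.3}$$

Write $m(x,q)=-t(p_0+w)$ with $\|w\|\le\rho$. Choose $(u,v)\in C_0\times A$ and then $q^+\in Q$ such that

$$\|m(u,v)-p_0-2w\|\le\rho/2,\qquad\|q^+-q-\tfrac t2v\|\le t\rho/4.$$

With $x^+:=x+\frac t2u$ we have

$$m(x^+,q^+)+\tfrac t2p_0=\tfrac t2\,[m(u,v)-p_0-2w]+m(0,q^+-q-\tfrac t2v).$$

The right side has norm at most $\rho t/2$. So $(x^+,q^+,t/2)$ satisfies (2.3), and $\|q^+-q\|\le(R+\rho)t/2$.

If initially $\|q-\bar q\|\le\eta/2$ and $(R+\rho)t\le\eta/2$, this step can be repeated indefinitely. The iterates converge to a point $(x+u_\infty,q_\infty)$ at which $m$ vanishes, with $q_\infty\in Q$, $u_\infty\in C$ and $\|u_\infty\|\le Rt$. Thus $x+u_\infty\in\Omega$.

Finally, take $r_n:=\rho t_n/2$. For large $n$, (2.1) implies (2.3) with $t=t_n$. This gives regularity with $\gamma=2R/\rho$. □

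**Remark 2.5.** A problem with the sole constraint $x\in S$ corresponds to $Z=D=\{0\}$ and $G\equiv\{0\}$. Let $A$ be a uniform tangent set to $S$ at $\bar x$, let $C_0\subset C\cap R\mathbb B_X$, and let $a\in\operatorname{int}\operatorname{cl}(A-C_0)$. Then $A':=A\times(R+1)\mathbb B_X\times\{0\}\times\{0\}$ is a uniform tangent set to $Q$, and

$$m(C_0\times A')\supset(A-C_0)\times\mathbb B_X\times\{0\}.$$

Proposition 2.4 therefore applies with $p_0=(a,0,0)$, $t_n=1/n$, $x_n=\bar x+t_na$ and $q_n=(\bar x,x_n,0,0)$. Taking $q=(\bar x,x,0,0)$ in (2.1) also shows that $x_n+r_n\mathbb B_X\subset S-C$ for large $n$. In particular, $\operatorname{int}(S-C)\ne\emptyset$.

**3. Necessary optimality conditions.** Let $K\subset Y$ be convex with $0\in K\setminus\operatorname{int}K$, and fix $e\in\operatorname{int}K$. Put

$$\beta:=1/d(e;Y\setminus K),\qquad K_e^+:=\{y^*\in Y^*:\ y^*\ge0\text{ on }K,\ \langle y^*,e\rangle=1\}.$$

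A nonzero functional that is nonnegative on $K$ is positive on $\operatorname{int}K$. The normalization in $K_e^+$ is therefore no restriction.

A point $(\bar x,\bar y)\in Gr\,F$ is a *local weak solution* of (P) if $\bar y-y\notin\operatorname{int}K$ for all $x\in\Omega$ near $\bar x$ and all $y\in F(x)$. In this section $Gr\,F$ is closed and $(\bar x,\bar y)$ is such a solution. We say that *the multiplier rule holds* if (0.1) is satisfied by some $y^*\in K_e^+$ and $z^*\in N_A(D;\bar z)$.

We first record a standard scalarization; compare [8, Lemmas 3.1 and 3.2].

**Lemma 3.1.** *There is a convex $\beta$-Lipschitz function $\varphi$ on $Y$ such that $\varphi(\bar y)=0$, $\partial\varphi(\bar y)\subset K_e^+$, and $\varphi(y)\ge0$ whenever $\bar y-y\notin\operatorname{int}K$.*

*Proof.* Let $\mu$ be the gauge of $K-e$ and put $\varphi(y):=\mu(\bar y-y-e)-1$. The gauge is $\beta$-Lipschitz, is at most $1$ on $K-e$, and is less than $1$ exactly on the interior of this set. In particular $\mu(-e)=1$. Moreover, $\varphi(\bar y-y)\le0$ for $y\in K$, and $\varphi(\bar y+te)=t$ for $t\ge-1$. The last two facts give $\partial\varphi(\bar y)\subset K_e^+$. □

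By optimality,

$$\varphi(y)+\beta\,d(y;F(x))\ge0\quad\text{for all }y\in Y\text{ and all }x\in\Omega\text{ near }\bar x. \tag{3.1}$$

**Theorem 3.2.** *Assume that the constraints are $\gamma$-regular along $C$ on a test sequence $(x_n,q_n,r_n)$, that $F$ is $\ell$-pseudo-Lipschitzian along $C$ at $(\bar x,\bar y)$, and that*

$$d(\bar y;F(x_n))\le\kappa r_n\quad\text{for all large }n.$$

*Then the multiplier rule holds. For any $k>\beta(\kappa+\ell\gamma)$, it holds with $\|z^*\|\le k$.*

*Proof.* Put $p_n:=m(x_n,q_n)$. For a closed neighborhood $V$ of $\bar w:=(\bar x,\bar y,\bar q)$, consider the closed sets

$$W_n:=\{(x,y,q)\in V\cap(Gr\,F\times Q):\ \|m(x,q)-p_n\|\le r_n\}.$$

Fix $V$ small enough. For large $n$, regularity associates with each $(x,y,q)\in W_n$ a vector $u\in C$ such that $\|u\|\le\gamma r_n$ and $x+u\in\Omega$. Then $d(y;F(x+u))\le\ell\gamma r_n$, and (3.1) gives

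$$\varphi(y)\ge-\beta\ell\gamma r_n\quad\text{on }W_n. \tag{3.2}$$

Choose $y_n\in F(x_n)$ with $\beta\|y_n-\bar y\|<(k-\beta\ell\gamma)r_n$. The points $w_n:=(x_n,y_n,q_n)$ tend to $\bar w$ and belong to $W_n$ for large $n$. Define

$$\Psi_n(x,y,q):=\varphi(y)+k\|m(x,q)-p_n\|.$$

By (3.2),

$$\Psi_n(w_n)<(k-\beta\ell\gamma)r_n\le\inf_{W_n}\Psi_n+kr_n. \tag{3.3}$$

Ekeland's principle [7] yields a point $\hat w_n=(\hat x_n,\hat y_n,\hat q_n)\in W_n$ which minimizes $\Psi_n+\sqrt{r_n}\,\|\cdot-\hat w_n\|$ on $W_n$ and satisfies

$$\Psi_n(\hat w_n)\le\Psi_n(w_n),\qquad\|\hat w_n-w_n\|\le k\sqrt{r_n}.$$

Thus $\hat w_n\to\bar w$, and $\hat w_n\in\operatorname{int}V$ for large $n$. By (3.2) and (3.3),

$$k\|m(\hat x_n,\hat q_n)-p_n\|=\Psi_n(\hat w_n)-\varphi(\hat y_n)<kr_n.$$

The inequality defining $W_n$ is therefore strict at $\hat w_n$. Hence $\hat w_n$ is a local minimizer on the whole product $Gr\,F\times S\times Gr\,G\times D$.

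For large $n$, the minimized function is Lipschitz with constant $L:=\beta+2k+1$. By exact penalization [4, Proposition 2.4.3], $\hat w_n$ becomes an unconstrained local minimizer after adding $L$ times the sum of the distances to the four factors.

Apply (A2)–(A4), and write the subgradient of $k\|\cdot\|$ that occurs as $-(a_n^*,b_n^*,z_n^*)$. Each of its components has norm at most $k$. We obtain $y_n^*\in\partial\varphi(\hat y_n)$ such that

$$(-a_n^*-b_n^*,-y_n^*),\qquad a_n^*,\qquad(b_n^*,-z_n^*),\qquad z_n^*$$

lie within $\sqrt{r_n}$ of, respectively,

$$L\partial_Ad(\cdot;Gr\,F),\qquad L\partial_Ad(\cdot;S),\qquad L\partial_Ad(\cdot;Gr\,G),\qquad L\partial_Ad(\cdot;D),$$

evaluated at the corresponding components of $\hat w_n$.

The bounded sequence $(a_n^*,b_n^*,y_n^*,z_n^*)$ has a weak-star cluster point $(a^*,b^*,y^*,z^*)$. By (A1), we have $y^*\in\partial\varphi(\bar y)\subset K_e^+$ and

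$$-a^*-b^*\in D_A^*F(y^*),\quad b^*\in D_A^*G(z^*),\quad a^*\in N_A(S;\bar x),\quad z^*\in N_A(D;\bar z).$$

These inclusions give (0.1), and $\|z^*\|\le k$. □

By Proposition 2.2, the theorem of [8] is contained in the case $C=X$, $x_n=\bar x$, $q_n=\bar q$, $\kappa=0$. The other two propositions give the following result directly.

**Corollary 3.3.** *Let $F$ be pseudo-Lipschitzian along $C$ at $(\bar x,\bar y)$. Suppose that the assumptions of Proposition 2.3 or of Proposition 2.4 hold, with $d(\bar y;F(x_n))=O(t_n)$. Then the multiplier rule holds.*

Taking $S=X$ and $C=\{0\}$ in Proposition 2.3 gives the example stated in the introduction.

**Corollary 3.4.** *Suppose that the only constraint is $x\in S$, and that $F$ is inner calm and pseudo-Lipschitzian along $C$ at $(\bar x,\bar y)$. Assume one of the following:*

i) *$\operatorname{int}\operatorname{cl}(A-C_0)\neq\emptyset$ for a uniform tangent set $A$ to $S$ at $\bar x$ and a bounded set $C_0\subset C$;*

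ii) *$\dim X<\infty$ and $\operatorname{int}(T_{Cl}(S;\bar x)-C)\ne\emptyset$.*

*Then $0\in D_A^*F(y^*)+N_A(S;\bar x)$ for some $y^*\in K_e^+$.*

*Proof.* In case i), use the test sequence of Remark 2.5. Inner calmness gives $d(\bar y;F(x_n))=O(t_n)$, so Theorem 3.2 applies. The coderivative of $G$ vanishes because $Gr\,G$ is the whole space.

In case ii), choose a simplex with nonempty interior and with vertices $v_i-u_i$, where $v_i\in T_{Cl}(S;\bar x)$ and $u_i\in C$. Then i) holds with $A=\operatorname{co}\{v_i\}$ and $C_0=\operatorname{co}\{u_i\}$. □

**Example 3.5.** Let $X=Y=Z=S=\mathbb R$, $K=\mathbb R_+$, $D=\mathbb R_-$, $F=f+\mathbb R_+$ and $G=\{g\}$, where

$$(f(x),g(x))=(-x,x)\ \text{ for }x\le0,\qquad(f(x),g(x))=(-\sqrt x,x^2)\ \text{ for }x>0.$$

The origin is a solution, and Corollary 3.3 applies with $C=\{0\}$ and $x_n=z_n=-t_n$. The usual sufficient conditions fail:

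- (0.2) fails at the points $(x,0)$ with $x>0$.
- (0.3) fails because $-1\in D_A^*F(0)$ and $1\in N_A(\Omega;0)$.
- The problem is not calm, since no function $f+k\max(g,0)$ has a local minimum at $0$.
- Asymptotic regularity fails, since $\partial_Af(x)+\mathbb R_+\partial_Ag(x)$ has outer limit $\mathbb R$ at $0$ but value $[-1,+\infty[$ there.

We now return to arbitrary $S$ and $D$ under metric regularity, and weaken the Lipschitz assumptions on $F$ and $G$ together.

Call a Lipschitz function $h:X\times Y\to\mathbb R_+$ an *$\ell$-majorant* of $F$ if $h(\bar x,\bar y)=0$ and

$$d(\bar y+t_nv;F(\bar x+t_nu_n))\le h(\bar x+t_nu,\bar y+t_nv)+\ell t_n\|u_n-u\|+o(t_n) \tag{3.4}$$

for every $(u,v)$, every $t_n\downarrow0$ and every bounded sequence $(u_n)$. Majorants of $G$ at $(\bar x,\bar z)$ are defined in the same way. The next lemma does not use optimality, so it applies to $G$ as well.

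**Lemma 3.6.** *Let $F$ be tangentially continuous at $(\bar x,\bar y)$.*

i) *If $\ell$ is an inner calmness constant, then $F$ has an $\ell$-majorant $h$ with $\partial_Ah(\bar x,\bar y)\subset N_B(Gr\,F;(\bar x,\bar y))$.*

ii) *For every $\varepsilon>0$ there are $k\geq 1$ and a $k$-majorant $h$ with $\partial_Ah(\bar x,\bar y)\subset N_A(Gr\,F;(\bar x,\bar y))+\varepsilon\mathbb B$. If $F$ is pseudo-Lipschitzian, one may take $\varepsilon=0$.*

*Proof.* i) Put $T:=T_B(Gr\,F;(\bar x,\bar y))$ and

$$\sigma(u,v):=\inf\{\ell\|u-u_0\|+\|v-v_0\|:\ (u_0,v_0)\in T\}.$$

This function is sublinear and Lipschitz, and it vanishes on $T$. Hence $\partial\sigma(0,0)$ lies in the polar of $T$. We show that $h(x,y):=\sigma(x-\bar x,y-\bar y)$ satisfies (3.4).

Fix $(u_0,v_0)\in T$. We make the non-tangential part of the displacement first, starting from $\bar x$, where inner calmness is available. Choose $b_n\in F(\bar x+t_n(u_n-u_0))$ with

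$$\|b_n-\bar y\|\le\ell t_n\|u_n-u_0\|+t_n^2.$$

The resulting points of the graph are within $O(t_n)$ of $(\bar x,\bar y)$. The definition of $T$ therefore provides $(a_n',b_n')\in Gr\,F$ with

$$(a_n',b_n')=(\bar x+t_nu_n,\;b_n+t_nv_0)+o(t_n).$$

Apply (1.1) to $(a_n',b_n')$ and $x'=\bar x+t_nu_n$. Since $\varepsilon$ is arbitrary, $d(b_n';F(\bar x+t_nu_n))=o(t_n)$. Consequently,

$$\begin{aligned}d(\bar y+t_nv;F(\bar x+t_nu_n))&\le\|b_n-\bar y\|+t_n\|v-v_0\|+o(t_n)\\&\le t_n\big(\ell\|u-u_0\|+\|v-v_0\|\big)+\ell t_n\|u_n-u\|+o(t_n).\end{aligned}$$

As $(u_0,v_0)\in T$ is arbitrary, (3.4) follows.

ii) Take $k$ from (1.1) and put

$$h:=(k+\varepsilon)\,d(\cdot;Gr\,F)+\varepsilon\|\cdot-(\bar x,\bar y)\|.$$

Let $(x,y)$ be near $(\bar x,\bar y)$ and $x'$ near $\bar x$. Applying (1.1) at points of $Gr\,F$ that are almost nearest to $(x,y)$ gives

$$d(y;F(x'))\le h(x,y)+k\|x-x'\|.$$

This implies (3.4). The subdifferential inclusion follows from (A1) and (A3). □

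The regularity assumption will be the following consequence of (0.2): for some $\gamma>0$,

$$d(x;\Omega)\le\gamma\,d(z;G(x))+o(\|x-\bar x\|+\|z-\bar z\|)\quad\text{as }(x,z)\to(\bar x,\bar z)\text{ in }S\times D. \tag{3.5}$$

**Lemma 3.7.** *Assume (3.5). Let $h_F$ be an $\ell$-majorant of $F$ and $h_G$ a $\lambda$-majorant of $G$. Put*

$$R(x,z):=\gamma h_G(x,z)+(1+\gamma\lambda)\,d(x;S)+\gamma\,d(z;D),$$

$$\Psi(x,y,z):=\varphi(y)+\beta h_F(x,y)+\beta\ell R(x,z).$$

*Then $0\in\partial_A\Psi(\bar x,\bar y,\bar z)$.*

*Proof.* Fix a direction $(u,v,w)$ and $t_n\downarrow0$, and put $(x_n,y_n,z_n):=(\bar x,\bar y,\bar z)+t_n(u,v,w)$. Choose $s_n\in S$ and $z_n'\in D$ realizing $d(x_n;S)$ and $d(z_n;D)$ up to $t_n^2$. These points are within $O(t_n)$ of $\bar x$ and $\bar z$. The majorant property for $G$ gives

$$d(z_n';G(s_n))\le d(z_n;D)+h_G(x_n,z_n)+\lambda\,d(x_n;S)+o(t_n).$$

By (3.5) at $(s_n,z_n')$, there is $a_n\in\Omega$ with $\|a_n-x_n\|\le R(x_n,z_n)+o(t_n)$. In particular, $(a_n-\bar x)/t_n$ is bounded. Now (3.1) and (3.4) yield

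$$0\le\varphi(y_n)+\beta\,d(y_n;F(a_n))\le\Psi(x_n,y_n,z_n)+o(t_n).$$

Since $\Psi(\bar x,\bar y,\bar z)=0$, the conclusion follows from (A2). □

**Theorem 3.8.** *Assume that $F$ and $G$ are tangentially continuous at $(\bar x,\bar y)$ and $(\bar x,\bar z)$, and that (3.5) holds.*

i) *There are $y^*\in K_e^+$ and $z^*\in N_A(D;\bar z)$ such that*

$$0\in D_B^*F(y^*)+D_B^*G(z^*)+N_A(S;\bar x). \tag{3.6}$$

*In particular, the inclusion holds with $D^*_{Cl}$ in place of $D_B^*$. For any inner calmness constant $\ell$ of $F$, one may require $\|z^*\|\le\beta\ell\gamma$.*

ii) *If one or both of $F$ and $G$ are pseudo-Lipschitzian, multipliers satisfying (3.6) also exist with $D_A^*$ in place of $D_B^*$ for those mappings.*

iii) *For every $\varepsilon>0$, the multiplier rule holds once the cones $N_A(Gr\,F;(\bar x,\bar y))$ and $N_A(Gr\,G;(\bar x,\bar z))$ defining the coderivatives are enlarged by $\varepsilon\mathbb B$.*

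*Proof.* For any choice of majorants, Lemma 3.7 and (A3) give $y^*\in\partial\varphi(\bar y)$, $x_3^*\in N_A(S;\bar x)$ and

$$(x_1^*,-y^*)\in\beta\,\partial_Ah_F(\bar x,\bar y),\qquad(x_2^*,-z^*)\in\beta\ell\gamma\,\partial_Ah_G(\bar x,\bar z),\qquad z^*\in\beta\ell\gamma\,\partial_Ad(\cdot;D)(\bar z),$$

with $x_1^*+x_2^*+x_3^*=0$.

For i), take both majorants from Lemma 3.6 i). For ii), use instead Lemma 3.6 ii) with $\varepsilon=0$ for each pseudo-Lipschitzian mapping. For iii), first apply Lemma 3.6 ii) to $F$ with tolerance $\varepsilon/\beta$, which determines $\ell$. Then apply it to $G$ with tolerance $\varepsilon/(\beta\ell\gamma)$. □

Assertion ii) contains [8, Theorem 3.7] again. The following examples show the limits of assertion i).

**Example 3.9.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $K=\mathbb R_+$, $e=1$ and $F=f+\mathbb R_+$, with the sole constraint $x\in S:=\mathbb R\times\{0\}$. Both functions below equal $\max(x_1,0)$ on $S$, so the origin is a solution. A multiplier rule requires an element $(a,b)\in D^*F(1)$ with $a=0$. We write $t^-:=\max(-t,0)$.

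a) *In (3.6), $D_B^*$ cannot in general be replaced by $D_A^*$.* Let

$$f(x):=\max\Big\{x_1,\,-\sqrt{x_1^-|x_2|}\Big\}.$$

This function is continuous and positively homogeneous, so $F$ is tangentially continuous. Let $(a,b)$ be a Fréchet subgradient of $f$ at $x$.

- If $|x_2|>-x_1$, then $a=1$.
- If $0<|x_2|=-x_1$, the direction $(-1,0)$ gives $a\ge1/2$.
- If $x=0$, the directions $(-1,\pm1)$ give $a\ge1$.
- If $0<|x_2|<-x_1$, then $a|b|=1/4$.

There are no Fréchet subgradients at points with $x_2=0$ and $x_1<0$. In finite dimensions, $D_A^*F(1)$ consists of the limits of Fréchet subgradients at points tending to $0$ [15]. All its elements therefore have $a>0$.

b) *Tangential continuity cannot be replaced by continuity and two-sided calmness.* Let $f(x):=\max\{x_1,-\sqrt{|x_2|}\}$. This function is continuous, $|f(x)|\le|x_1|$, and

$$Gr\,F=\{(x,y):\ y\ge x_1,\ |x_2|\ge(y^-)^2\}.$$

A point of this set remains in it if we decrease $x_1$ and $y$ by $t$ and increase $|x_2|$ by $2|y|t+t^2$. Thus $(-1,0,-1)$ is a Clarke tangent vector at the origin. It follows that every $(a,b)\in D^*_{Cl}F(1)$ has $a\ge1$.

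**4. The convex case.** We now assume that $\Omega$ is closed and convex, and let the objective vary. No convexity is required of $F$. Write $N(\Omega;\bar x)$ for the normal cone of convex analysis, and put

$$M:=\bigcup_{z^*\in N_A(D;\bar z)}D_A^*G(z^*)+N_A(S;\bar x).$$

The inclusion $N(\Omega;\bar x)\subset M$ says precisely that multipliers exist for all continuous linear objectives minimized at $\bar x$.

Fix $Y$, $K$ and $\bar y$. Let $\mathcal F_C$ be the class of mappings $F:X\rightrightarrows Y$ with closed graph that are inner calm and pseudo-Lipschitzian along $C$ at $(\bar x,\bar y)$, and for which $(\bar x,\bar y)$ is a local weak solution of (P).

**Theorem 4.1.** *Assume that $\Omega$ is closed and convex. The multiplier rule holds for every $F\in\mathcal F_C$ if and only if*

$$N(\Omega;\bar x)\subset M\qquad\text{and}\qquad\operatorname{int}(\Omega-C)\ne\emptyset.$$

*If the second condition fails, there is $F\in\mathcal F_C$ such that even $D_{Cl}^*F(y^*)$ is empty for every $y^*\in K_e^+$.*

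*Proof.* By translation, suppose that $\bar x=0$ and $\bar y=0$. Put

$$E:=(\Omega\cap\mathbb B_X)-(C\cap\mathbb B_X).$$

This set is bounded and convex, and it contains $0$. We have

$$\operatorname{int}(\Omega-C)\ne\emptyset\iff\operatorname{int}\operatorname{cl}E\ne\emptyset. \tag{4.1}$$

The direct implication follows from Baire's theorem, because $\Omega-C\subset\bigcup_nnE$. The converse is Remark 2.5, applied to $\Omega$ with $A=\Omega\cap\mathbb B_X$ and $C_0=C\cap\mathbb B_X$.

*Sufficiency.* Let $F\in\mathcal F_C$. By (4.1), Corollary 3.4 i) applies to the constraint $x\in\Omega$. For some $y^*\in K_e^+$ it gives

$$0\in D_A^*F(y^*)+N(\Omega;0)\subset D_A^*F(y^*)+M.$$

*Necessity of the first condition.* Fix $y_0^*\in K_e^+$, which exists by Lemma 3.1. For $x^*\in N(\Omega;0)$, put

$$F(x):=\{y:\ \langle y_0^*,y\rangle+\langle x^*,x\rangle\ge0\}.$$

Then $F\in\mathcal F_C$, and the normal cone to its graph is $\mathbb R_+(-x^*,-y_0^*)$. The multiplier rule forces $y^*=y_0^*$ and $x^*\in M$.

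*Necessity of the second condition.* Suppose that it fails. By (4.1), $E$ is nowhere dense. Put $\tau(y):=\max(0,-\langle y_0^*,y\rangle)$ and

$$F(x):=\big\{y\in Y:\ d\big(x;(1+\tau(y))E\big)\ge\tau(y)^2\big\}.$$

We first check that $F\in\mathcal F_C$. Its graph is closed, and it is inner calm because $0\in F(x)$ for all $x$. If $x\in\Omega\cap\mathbb B_X$ and $y\in F(x)$, then $x\in E\subset(1+\tau(y))E$. Hence $\tau(y)=0$, and so $-y\notin\operatorname{int}K$. Thus $(0,0)$ is a local weak solution.

Next let $y\in F(x)$ and $u\in C$. Put $y':=y+\|u\|e$, $\tau:=\tau(y)$ and $\tau':=\tau(y')$. If $\tau'=0$, then $y'\in F(x+u)$. Otherwise $\tau=\tau'+\|u\|$. Since $-u\in\|u\|E$, convexity gives $(1+\tau')E-u\subset(1+\tau)E$. Therefore

$$d(x+u;(1+\tau')E)\ge d(x;(1+\tau)E)\ge\tau^2\ge\tau'^2,$$

and again $y'\in F(x+u)$. So $F$ is $\|e\|$-pseudo-Lipschitzian along $C$.

It remains to prove that $(0,-e)$ is a Clarke tangent vector to $Gr\,F$ at the origin. We need two facts. First, for $1\le\lambda\le\lambda'$, comparing $x$ with $(\lambda/\lambda')x$ gives

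$$d(x;\lambda E)\le(\lambda'-\lambda)\|x\|+d(x;\lambda'E). \tag{4.2}$$

Second, for all $x\in X$, $\lambda\geq1$ and $s>0$, there is $x'$ such that

$$\|x'-x\|\le2s,\qquad d(x';\lambda E)\ge d(x;\lambda E)+s. \tag{4.3}$$

Indeed, since $E$ is nowhere dense, there is $x_1\notin\operatorname{cl}(\lambda E)$ with $\|x_1-x\|\le s/4$. At $x_1$ the convex function $d(\cdot;\lambda E)$ has a subgradient $x^*$ of norm one. Choose a unit vector $w$ with $\langle x^*,w\rangle\ge5/6$. Then $x':=x_1+\frac32sw$ satisfies (4.3).

Now let $(x,y)\in Gr\,F$ and $t>0$. Put $\tau:=\tau(y)$ and $\tau':=\tau(y-te)$, so that $\tau\le\tau'\le\tau+t$. By (4.2),

$$d(x;(1+\tau')E)\ge\tau^2-t\|x\|.$$

Apply (4.3) with $\lambda=1+\tau'$ and $s:=t(\|x\|+2\tau+t)$. The resulting point satisfies $d(x';(1+\tau')E)\ge(\tau+t)^2$, so $y-te\in F(x')$. Hence

$$t^{-1}d\big((x,y-te);Gr\,F\big)\le2\big(\|x\|+2\tau(y)+t\big).$$

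The right side tends to $0$ with $(x,y,t)$, which proves the tangency.

Every $(x^*,-y^*)\in N_{Cl}(Gr\,F;(0,0))$ therefore satisfies $\langle y^*,e\rangle\le0$. Thus $D_A^*F(y^*)\subset D_{Cl}^*F(y^*)=\emptyset$ for all $y^*\in K_e^+$. □

REMARKS. 1) For $C=X$ the interiority condition is automatic. For $C=\{0\}$ it reads $\operatorname{int}\Omega\ne\emptyset$. So, over a closed convex feasible set with $N(\Omega;\bar x)\subset M$, inner calmness can replace the pseudo-Lipschitz property of the objective exactly when the set has an interior point.

2) The theorem does not require $\bar x$ itself to be interior to $\Omega-C$, whereas an approach through (0.3) does. To see this, let $\dim X<\infty$, $Y=\mathbb R$, $K=\mathbb R_+$ and $\bar y=0$. If $\bar x$ is a boundary point of $\Omega-C$, choose a nonzero normal $x^*$ to this set at $\bar x$. Then $x^*\in N(\Omega;\bar x)$ and $x^*\ge0$ on $C$. The mapping

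$$F(x):=-\sqrt{\max(0,\langle x^*,x-\bar x\rangle)}+\mathbb R_+$$

belongs to $\mathcal F_C$ and satisfies $-x^*\in D_A^*F(0)$. It therefore violates (0.3).
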